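# Necessary and Sufficient Conditions for the Strong Convergence of the Optimal Linear Shrinkage Estimator for a Large Dimensional Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the Frobenius norm of the sample covariance matrix obeys a strong law, and when the optimal linear shrinkage estimator of Bodnar, Gupta and Parolya attains the oracle loss almost surely. Both properties are decided by one observable statistic, the empirical variance of the squared norms of the observations. The underlying two-sided inequality holds for every distribution with finite covariance, every spectrum and every dimension. In the independent component model with bounded variances and $p/n\to c\in(0,\infty)$, the known condition of $4+\varepsilon$ moments is replaced by a moment of order $8/3$, which is necessary and sufficient. We also find the exact moment conditions for growing variances, for $p\asymp n^a$, and for polynomial rates of almost sure convergence.

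## 1. Introduction

Many procedures in finance and signal processing require the covariance matrix $\Sigma_n$ of $p$ variables when the sample size $n$ is not much larger than $p$. The sample covariance matrix $S_n$ is then inaccurate, and a common remedy is to combine it linearly with a target $\Sigma_0$. Ledoit and Wolf (2004) found weights for the identity target that are optimal in quadratic mean, assuming eight moments.

Bodnar, Gupta and Parolya (2014), henceforth BGP, treated general targets and almost sure convergence. Their main result, Theorem 3.2, states that
$$\frac1p\left(\|S_n\|_F^2-\|\Sigma_n\|_F^2-\frac{(\operatorname{tr}\Sigma_n)^2}{n}\right)\longrightarrow0\quad\text{a.s.},\tag{1.1}$$
together with a strong law for linear functionals of $S_n$. They deduce from it the optimality of their estimator. They assume $p/n\to c$, independent components with $4+\varepsilon$ moments, and eigenvalues that are bounded except for finitely many of order $O(\sqrt p)$.

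Later work enlarged the class of estimators (see, e.g., Ledoit and Wolf (2012), Bartz et al. (2014)). The recent almost sure theory of Bodnar, Derumigny and Parolya (2026) still assumes $4+\varepsilon$ moments, with a bounded spectrum. Puchkin et al. (2023) proved sharp concentration of $\|S_n-\Sigma_n\|_F^2$ for a class of sub-Gaussian laws. Fonseca (2026) studied the Ledoit–Wolf intensity when the fourth moment is infinite.

The closest result to ours is Theorem 2.4 of Heiny and Kleemann (2023). For $\Sigma_n=I$ and regularly varying entries of index in $(2,4)$, they obtain a stable limit for $\operatorname{tr}S_n^2$, driven by the fourth powers of the entries. The exponent $8/3$ can be read off their normalization. Their theorem concerns convergence in distribution, and it does not cover general laws or general $\Sigma_n$. For the largest eigenvalue, the exact condition for the strong law is a fourth moment (Yin et al. (1988), Bai et al. (1988)).

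In this paper we give exact conditions for the Frobenius norm and for the shrinkage estimator. We first obtain an observable criterion which needs no independent components, no spectral assumption and no relation between $p$ and $n$. We then convert it into moment conditions. In particular, (1.1) holds for all $\Sigma_n$ with $\|\Sigma_n\|_F^2=O(p)$ and variances $O(p^\gamma)$, $0\le\gamma\le1/2$, if and only if the moment of order $8/(3-2\gamma)$ is finite. With bounded variances, the estimator stays optimal under $8/3$ moments even when eigenvalues grow like $p^{1-\eta}$.

Section 2 introduces the assumptions. Section 3 treats the Frobenius norm and Section 4 the *bona fide* estimator. Examples are given in Section 5 and a summary in Section 6. The theorems are proved in the Appendix.

## 2. Preliminary results and asymptotic framework

For observations $y_1,\dots,y_n\in\mathbb R^p$, $p=p(n)$, our notation is as follows.

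- $S_n=n^{-1}\sum_jy_jy_j'$ and $\Delta_n=S_n-\Sigma_n$. The diagonal entries of $\Sigma_n$ are $\sigma_{ii}$.
- $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_\infty$.
- $N_n=\operatorname{tr}\Sigma_n/\sqrt n$, $\hat N_n=\operatorname{tr}S_n/\sqrt n$ and $D_n^2=\|\Sigma_n\|_F^2+N_n^2$.
- The spread and the size of the observations are measured by
$$V_n=\frac1{n^2}\sum_{j=1}^n\big(\|y_j\|^2-\operatorname{tr}S_n\big)^2,\qquad M_n=\frac1n\max_{j\le n}\|y_j\|^2 .$$

Assumption (A1) below is always in force. The others are used only where stated.

**(A1)** For each $n$, the $y_j$ are i.i.d. with mean zero and covariance matrix $\Sigma_n\ne0$. All samples are defined on one probability space, with arbitrary dependence between different $n$.

**(A2)** For some $\varepsilon>0$ and $K<\infty$, $E|v'y_1|^{2+\varepsilon}\le K(v'\Sigma_nv)^{1+\varepsilon/2}$ for all $v$ and $n$.

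**(A3)** $y_j=\Sigma_n^{1/2}(x_{1j},\dots,x_{pj})'$, where $(x_{ij})_{i,j\ge1}$ is one infinite array of independent copies of a variable $x$ with $Ex=0$ and $Ex^2=1$. Moreover, $p\asymp n^a$ for some $a>0$.

**(A4)** Let $q\in(2,4]$ and $\sigma_n\ge\max_i\sigma_{ii}$ be given, and put
$$r_n(q)=\frac{\sigma_n(np)^{2/q}}n,\qquad \Lambda_n=\max\Big\{\|\Sigma_n\|_\infty,\frac{\operatorname{tr}\Sigma_n}n\Big\}.$$
For some $\eta>0$, $\Lambda_n=O(n^{-\eta}p\sigma_n)$ and $\Lambda_n\operatorname{tr}\Sigma_n/n=O(n^{-\eta}r_n(q)^2)$.

Assumption (A2) allows dependent components. In (A4), $r_n(q)$ is the scale of the contribution of the largest entry to $S_n$. If $p\asymp n$, the variances are bounded and $q=8/3$, then (A4) holds whenever $\|\Sigma_n\|_\infty=O(p^{1-\eta})$.

The remainder terms depend on the error of a single linear functional. Let $\mathcal A_n$ consist of $I/\sqrt n$ and all symmetric $A$ with $\|A\|_F\le1$. For $\delta>0$ define
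$$\omega_n=\sup_{A\in\mathcal A_n}E|\langle\Delta_n,A\rangle|,\qquad h_n=n^\delta\omega_n,\qquad \rho_n=h_n^2+h_nN_n+\frac{D_n^2}n .$$
A nonrandom sequence $r_n>0$ is called *admissible* if $\rho_n=o(r_n^2)$ for some $\delta>0$.

We shall use three classical inequalities.

**Theorem 2.1.** *Let $X_1,\dots,X_m$ be independent centered random vectors in a Euclidean space.*

*(a) [von Bahr and Esseen (1965)] If they are real and $1\le s\le2$, then $E|\sum X_i|^s\le2\sum E|X_i|^s$.*

*(b) [Pinelis (1994)] If $\|X_i\|\le b$ and $\sum E\|X_i\|^2\le w$, then $P(\|\sum X_i\|\ge t)\le2\exp\{-t^2/(2w+2bt/3)\}$.*

*(c) [Lévy] If they are symmetric, then $P(\max\|X_i\|>t)\le2P(\|\sum X_i\|>t)$.*

## 3. Strong law for the Frobenius norm

Our first theorem says that the deviation of $\|\Delta_n\|_F^2$ from $N_n^2$ has exactly the order of $V_n$, up to the nonrandom remainder $\rho_n$.

**Theorem 3.1.** *Assume (A1) and let $\delta>0$. There are $C$ and $n_0$, depending only on $\delta$, such that for $n\ge n_0$ and any nonrandom symmetric $\Theta$, with probability at least $1-Cn^{-2}$,*
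$$\tfrac12V_n-C\rho_n\le\|\Delta_n\|_F^2-N_n^2\le C(V_n+\rho_n),\tag{3.1}$$
$$|\langle\Delta_n,\Theta\rangle|\le C(V_n+\rho_n)^{1/2}\|\Theta\|_F,\qquad M_n\le C(V_n+\rho_n)^{1/2},\tag{3.2}$$
$$-C(h_n\|\Sigma_n\|_F+\rho_n)\le\langle\Delta_n,\Sigma_n\rangle\le C(h_n\|\Sigma_n\|_F+\|\Sigma_n\|_\infty M_n).\tag{3.3}$$

By the Borel–Cantelli lemma these bounds hold almost surely for all large $n$. They are linked to (1.1) by the identity
$$\|S_n\|_F^2-D_n^2=\|\Delta_n\|_F^2-N_n^2+2\langle\Delta_n,\Sigma_n\rangle .\tag{3.4}$$

**Corollary 3.1.** *Under (A2), for arbitrary $p(n)$ and $\Sigma_n$, the sequence $D_n$ is admissible. Outside a null set,*
$$\|S_n\|_F^2/D_n^2\to1\quad\Longleftrightarrow\quad V_n/D_n^2\to0 .$$

*Proof.* We may assume $s=1+\varepsilon/2\le2$. For $A\in\mathcal A_n$ with spectral decomposition $\sum a_kv_kv_k'$, (A2) gives
$$\|y_1'Ay_1\|_{L^s}\le C\sum_k|a_k|\,v_k'\Sigma_nv_k\le CD_n.$$
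By Theorem 2.1(a), $\omega_n\le Cn^{1/s-1}D_n$, so $\rho_n=o(D_n^2)$ for $\delta<1-1/s$. Now (3.1)–(3.4) place $\|S_n\|_F^2-D_n^2$ between $V_n/2-o(D_n^2)$ and $C(V_n+D_n\sqrt{V_n})+o(D_n^2)$. ∎

For independent components the criterion becomes a moment condition.

**Theorem 3.2.** *Assume (A3) and (A4), and write $r_n=r_n(q)$.*

*(a) If $E|x|^q<\infty$, then $r_n$ is admissible and $V_n=o(r_n^2)$ a.s. Hence, for any nonrandom symmetric $\Theta_n$,*
$$\|\Delta_n\|_F^2-N_n^2=o(r_n^2),\qquad\langle\Delta_n,\Theta_n\rangle=o(r_n)\|\Theta_n\|_F\quad a.s.$$

*(b) If $E|x|^q=\infty$ and $\operatorname{tr}\Sigma_n\asymp p\sigma_n$, then $\limsup V_n/\tilde r_n^2=\infty$ a.s. for some admissible $\tilde r_n\ge r_n$. Hence*
$$\limsup_{n\to\infty}\,(\|\Delta_n\|_F^2-N_n^2)/r_n^2=\infty\quad a.s.$$

*(c) If also $\|\Sigma_n\|_F=O(N_n+r_n)$ and $\|\Sigma_n\|_\infty=O(r_n)$, then (a) and (b) hold with $\|S_n\|_F^2-D_n^2$ in place of $\|\Delta_n\|_F^2-N_n^2$.*

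The main special cases are collected next.

**Corollary 3.2.** *Assume (A3). In (ii)–(iv) let $p/n\to c\in(0,\infty)$.*

*(i) Let $\max_i\sigma_{ii}=O(1)$, $\operatorname{tr}\Sigma_n\asymp p$ and $\|\Sigma_n\|_\infty=O(p^{1-\eta})$ for some $\eta>0$. Then*
$$\frac{n\|S_n-\Sigma_n\|_F^2}{(\operatorname{tr}\Sigma_n)^2}\to1\ \ a.s.\quad\Longleftrightarrow\quad E|x|^{4(1+a)/(1+2a)}<\infty .$$

*(ii) Let $\max_i\sigma_{ii}=O(1)$, $\operatorname{tr}\Sigma_n\asymp p$ and $\|\Sigma_n\|_F^2=O(p)$. Then (1.1) holds if and only if $E|x|^{8/3}<\infty$.*

*(iii) Let $\|\Sigma_n\|_\infty=O(1)$, $\operatorname{tr}\Sigma_n\asymp p$ and $2<q<4$. Then $\|S_n\|_F^2-D_n^2=o(n^{8/q-2})$ a.s. if and only if $E|x|^q<\infty$.*

*(iv) Let $0\le\gamma\le1/2$. Then (1.1) holds for every sequence with $\|\Sigma_n\|_F^2=O(p)$ and $\max_i\sigma_{ii}=O(p^\gamma)$ if and only if $E|x|^{8/(3-2\gamma)}<\infty$.*

*Proof.* Take for $q$ the stated exponent, with $\sigma_n\asymp1$ in (i)–(iii) and $\sigma_n\asymp p^\gamma$ in (iv). Then $r_n$ has order $N_n$, $\sqrt p$, $n^{4/q-1}$ and $\sqrt p$, respectively, and (A4) holds. Theorem 3.2 gives everything except necessity in (iv).

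For $2^k\le n<2^{k+1}$ put $i(n)=\min\{n-2^k+1,p\}$. This index takes every value $i\le c_02^k$, for some $c_0>0$. Suppose $E|x|^q=\infty$. For each $K$, the events
$$\{|x_{ij}|^q>K4^k\text{ for some }i\le c_02^k,\ 2^{k-1}<j\le2^k\}$$
are independent and their probabilities have an infinite sum. Thus
$$\limsup_{n\to\infty}\ n^{-4/q}\max_{j\le n}x_{i(n)j}^2=\infty\quad\text{a.s.}\tag{3.5}$$
For $\Sigma_n=I+p^\gamma e_{i(n)}e_{i(n)}'$ we have $\|S_n\|_F\ge p^\gamma\max_jx_{i(n)j}^2/n$. Since $4/q=3/2-\gamma$, the sequence $\|S_n\|_F^2/p$ is a.s. unbounded. ∎

The last example satisfies the spectral assumptions of BGP. For a single array, the exact condition for (1.1) over their whole class is therefore $Ex^4<\infty$. Anything beyond $8/3$ moments is needed only because that class allows large variances.

## 4. Bona fide estimator

Let $\Sigma_0\neq0$ be any nonrandom symmetric target, possibly depending on $n$. Put $\Theta=\Sigma_0/\|\Sigma_0\|_F$ and $\Pi A=A-\langle A,\Theta\rangle\Theta$. The optimal linear shrinkage estimator (OLSE) of BGP is $\hat\Sigma_n=\hat\alpha S_n+\hat\beta\Sigma_0$, where
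$$\hat\alpha=1-\frac{\hat N_n^2}{\|\Pi S_n\|_F^2},\qquad\hat\beta=\frac{\langle S_n,\Sigma_0\rangle}{\|\Sigma_0\|_F^2}(1-\hat\alpha).\tag{4.1}$$
We set $\hat\alpha=1$ if $\Pi S_n=0$. Its excess loss over the *oracle* is
$$R_n=\|\hat\Sigma_n-\Sigma_n\|_F^2-\min_{\alpha,\beta}\|\alpha S_n+\beta\Sigma_0-\Sigma_n\|_F^2 .$$
Let $\alpha_n^*$ be the minimizing value of $\alpha$, and put $Q_n^2=\|\Pi\Sigma_n\|_F^2+N_n^2$.

**Theorem 4.1.** *Assume (A1).*

*(a) If $r_n=O(Q_n)$ is admissible and $V_n=o(r_n^2)$ a.s., then $R_n=o(r_n^2)$ a.s. Moreover, both $\hat\alpha$ and $\alpha_n^*$ equal $1-N_n^2/Q_n^2+o(r_n/Q_n)$ a.s.*

*(b) For every $\delta>0$, almost surely for all large $n$,*
$$V_n\le C\big\{R_n+\rho_n+D_n(R_n+\rho_n)^{1/2}\big\}.$$

Part (b) shows that a good choice of target cannot compensate for a large $V_n$.

**Corollary 4.1.** *Let $p/n\to c\in(0,\infty)$ and $\operatorname{tr}\Sigma_n\asymp p$, and fix any sequence of targets.*

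*(i) Assume (A2) and $\|\Sigma_n\|_F^2=O(p)$. Then (1.1), $V_n/p\to0$ a.s., and $R_n/p\to0$ a.s. are equivalent.*

*(ii) Assume (A3) and $\max_i\sigma_{ii}=O(1)$. If $E|x|^{8/3}<\infty$ and $\|\Sigma_n\|_\infty=O(p^{1-\eta})$ for some $\eta>0$, then $R_n/p\to0$ a.s. If $E|x|^{8/3}=\infty$ and $\|\Sigma_n\|_F^2=O(p)$, then $\limsup R_n/p=\infty$ a.s.*

*(iii) Assume (A3), $\|\Sigma_n\|_\infty=O(1)$ and $8/3\le q<4$. If $E|x|^q<\infty$, then $R_n/p=o(n^{8/q-3})$ a.s. For $\Sigma_n=I$, this rate holds for every sequence of targets only if $E|x|^q<\infty$.*

*Proof.* Here $Q_n\ge N_n\asymp\sqrt p$. All claims but the last follow from Theorem 4.1, Corollary 3.1 and Theorem 3.2. For the last, take $\Sigma_0=e_{i(n)}e_{i(n)}'+I/p$. By (7.10) below,
$$\sqrt{R_n}\ge|\langle\Delta_n,\Theta\rangle|\ge\tfrac12\big(\max_jx_{i(n)j}^2/n-2\big),$$
and (3.5) applies. ∎

Ledoit and Wolf (2004) estimate the noise level from the fourth powers of the norms. In our notation their idea is to replace $\hat N_n^2$ by
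$$W_n=n^{-2}\sum_j\|y_j\|^4=\hat N_n^2+V_n.$$
This version also converges strongly, for arbitrary targets.

**Theorem 4.2.** *Assume (A1) and use $W_n$ instead of $\hat N_n^2$ in (4.1). If $r_n=O(Q_n)$ is admissible and $M_n=o(r_n)$ a.s., then the excess loss is $o(r_n^2)$ a.s.*

By (3.2), this hypothesis follows from that of Theorem 4.1(a). The last example below shows that it is strictly weaker.

## 5. Examples

Throughout this section $p/n\to c\in(0,\infty)$ and $\operatorname{tr}\Sigma_n\asymp p$.

*Student components.* Let $x$ be a standardized $t$ variable with $\nu>2$ degrees of freedom, and let the spectrum be bounded. For every target, $R_n/p\to0$ a.s. exactly when $\nu>8/3$. The assumptions of BGP require $\nu>4$.

*Factor models.* Corollaries 3.2(i) and 4.1(ii) allow any number of factors with eigenvalues $O(p^{1-\eta})$, provided the variances are bounded. One cannot take $\eta=0$ in Corollary 3.2(i). For Gaussian data with $\Sigma_n=I+\mathbf 1\mathbf 1'$ and $v=\mathbf 1/\sqrt p$, the ratio considered there is at least $n(v'\Delta_nv)^2/(2p)^2$. This tends in law to $\chi_1^2/2$, which is unbounded.

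*Scale mixtures.* Let $y_j=w_j\Sigma_n^{1/2}g_j$ with bounded spectrum and standard Gaussian $g_j$. Let $(w_j)$ be an i.i.d. sequence, independent of the $g_j$, with $Ew_1^2=1$ and $0<\operatorname{Var}(w_1^2)<\infty$. Then (A2) holds, and Gaussian concentration gives $\max_{j\le n}|g_j'\Sigma_ng_j/\operatorname{tr}\Sigma_n-1|\to0$ a.s. Hence $V_n/N_n^2\to\operatorname{Var}(w_1^2)$ and $M_n=o(\sqrt p)$ a.s. The OLSE fails to be optimal for every target, while the estimator of Theorem 4.2 is optimal for every target.

## 6. Summary

The strong law for the Frobenius norm and the almost sure optimality of the OLSE are both governed by $V_n$. With independent components, bounded variances, $p\asymp n$ and $\|\Sigma_n\|_F^2\asymp\operatorname{tr}\Sigma_n\asymp p$, each holds if and only if $E|x|^{8/3}<\infty$. For larger eigenvalues, up to $p^{1-\eta}$, this moment is still necessary and sufficient for the strong law of the loss of $S_n$. For the OLSE in that range we have proved sufficiency only.

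## 7. Appendix

We drop the index $n$ where possible, and the constant $C$ may change between lines. We write $t^\pm=\max(\pm t,0)$.

The first lemma uses the stopping argument of Hoffmann-Jørgensen (1974). The second combines it with decoupling by random subsets, as in Bourgain and Tzafriri (1987). Related inequalities for $U$-statistics are given by Giné et al. (2000).

**Lemma 7.1.** *Let $\zeta_1,\dots,\zeta_m$ be independent and centered with $E|\sum\zeta_j|\le\kappa h$, where $h\ge0$. For any integer $L\ge1$, with probability at least $1-\kappa^L$, both inequalities*
$$\pm\sum_j\zeta_j\le L\big(h+\max_j\zeta_j^\pm\big)$$
*hold.*

*Proof.* The case $h=0$ is trivial. Let $s_k$ be the partial sums, let $\tau_0=0$, and let $\tau_{l+1}$ be the first $k>\tau_l$ with $|s_k-s_{\tau_l}|>h$. Jensen's inequality gives $E|s_m-s_k|\le\kappa h$. By Doob's inequality, $P(\tau_{l+1}\le m\mid\tau_l=k)\le\kappa$, so $P(\tau_L\le m)\le\kappa^L$.

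On the complementary event the sum consists of at most $L-1$ complete blocks and a remainder of modulus at most $h$. Each complete block differs from its last term by at most $h$. ∎

From now on $L=\lceil5/\delta\rceil$.

**Lemma 7.2.** *Let $Z_1,\dots,Z_n$ be independent centered vectors in a Euclidean space, with sum $T$. Suppose $E|\langle T,u\rangle|\le n^{-\delta}h\|u\|$ for all $u$. Put $\Gamma^2=\sum\|Z_j\|^2$ and $G^\pm=\max_{j\ne k}\langle Z_j,Z_k\rangle^\pm$. Then, with probability at least $1-2n^{-2}$,*
$$\pm(\|T\|^2-\Gamma^2)\le C\big(G^\pm+h\Gamma+h^2+\Gamma^2/n\big),$$
*where $C$ depends only on $\delta$.*

*Proof.* Fix $I\subset\{1,\dots,n\}$ with complement $J$, and let $T_I,T_J$ be the corresponding sums. By Jensen's inequality they satisfy the same hypothesis as $T$.

Apply Lemma 7.1 to $(\langle Z_j,T_J\rangle)_{j\in I}$, conditionally on $T_J$. For each $j\in I$, apply it also to $(\langle Z_j,Z_k\rangle)_{k\in J}$, conditionally on $Z_j$. Except with probability $(n+1)n^{-5}\le2n^{-4}$, we obtain
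$$\pm\langle T_I,T_J\rangle\le Lh\|T_J\|+L^2(h\Gamma+G^\pm).\tag{7.1}$$

By Markov's inequality, with probability at least $1-2n^{-2}$ the proportion of sets $I$ violating (7.1) is at most $n^{-2}$. For those sets we use $|\langle T_I,T_J\rangle|\le n\Gamma^2$.

The averages of $\langle T_I,T_J\rangle$ and $\|T_J\|^2$ over all $I$ are $(\|T\|^2-\Gamma^2)/4$ and $(\|T\|^2+\Gamma^2)/4$. Therefore
$$\pm(\|T\|^2-\Gamma^2)\le2Lh(\|T\|+\Gamma)+4L^2(h\Gamma+G^\pm)+4\Gamma^2/n .$$
Since $G^+\le\Gamma^2$, the upper sign gives $\|T\|\le C(\Gamma+h)$. Substituting this back proves the lemma. ∎

**Proof of Theorem 3.1.** Put $P_j=y_jy_j'/n$, $Z_j=P_j-\Sigma/n$ and $d=D/\sqrt n$. Then $\sum Z_j=\Delta$ and $\|P_j\|_F=\operatorname{tr}P_j\le M$. Also $\rho=h^2+hN+d^2$, and both $\|\Sigma\|_F/\sqrt n$ and $N/\sqrt n$ are at most $d$.

For a fixed symmetric $A$, Lemma 7.1 gives each of the bounds
$$|\langle\Delta,A\rangle|\le L(h+M+d)\|A\|_F,\qquad|\hat N-N|\le L\Big(h+\frac{M+d}{\sqrt n}\Big)\tag{7.2}$$
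with probability at least $1-n^{-5}$. It also gives (3.3), because $-d^2\le\langle Z_j,\Sigma\rangle\le\|\Sigma\|_\infty M$. We work on the intersection of these events, for $A=\Theta$ and $A=\Sigma$, with the event of Lemma 7.2.

By the definition of $V$, we have $M\le\sqrt V+\hat N/\sqrt n$. For $n\ge2L$, (7.2) then yields $M\le C(V+\rho)^{1/2}$. This proves (3.2).

Set $\psi=\rho+\sqrt{\rho V}+V/n$. From (7.2),
$$|\hat N^2-N^2|\le C(hN+h^2+dM+d^2+M^2/n)\le C\psi .\tag{7.3}$$
Expanding $\Gamma^2=\sum\|Z_j\|_F^2$ gives
$$\Gamma^2=\hat N^2+V-\|\Sigma\|_F^2/n-2\langle\Delta,\Sigma\rangle/n,$$
so $|\Gamma^2-N^2-V|\le C\psi$. In particular, $\Gamma^2\le C(N^2+V+\rho)$, and thus $h\Gamma+h^2+\Gamma^2/n\le C\psi$.

Since $\langle P_j,P_k\rangle\ge0$, we have $G^-\le2Md\le C\psi$. Also $G^+\le(M+d)^2$. Lemma 7.2 now gives
$$-C\psi\le\|\Delta\|_F^2-N^2-V\le C(\psi+M^2).\tag{7.4}$$
For large $n$, $C\psi\le V/2+C'\rho$, and (3.1) follows. By (7.3), both (7.4) and (3.1) also hold with $\hat N$ in place of $N$. ∎

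**Proof of Theorem 3.2.** Write $\sigma=\sigma_n$, and note that $\Lambda\le\operatorname{tr}\Sigma\le p\sigma$.

*Step 1: admissibility.* Let $q'\in[2,q]$ satisfy $E|x|^{q'}<\infty$. Put $s=q'/2$ and $r'=r_n(q')\ge r$. For $A\in\mathcal A_n$ let $B=\Sigma^{1/2}A\Sigma^{1/2}$.

Since $\operatorname{tr}(A^2\Sigma)\le\Lambda$, we have $\|B\|_F\le\Lambda$. With $g_i=\Sigma^{1/2}e_i$, we also have
$$\sum_iB_{ii}^2=\sum_i(g_i'Ag_i)^2\le\sigma\sum_ig_i'A^2g_i\le\sigma\Lambda .$$
Now decompose
$$\langle\Delta,A\rangle=\frac1n\sum_j\sum_{i\ne l}B_{il}x_{ij}x_{lj}+\frac1n\sum_{i,j}B_{ii}(x_{ij}^2-1).$$
The first term has second moment at most $2\Lambda^2/n$. By Theorem 2.1(a) and Hölder's inequality, the second has $L^s$ norm at most $Cn^{1/s-1}p^{1/s-1/2}(\sigma\Lambda)^{1/2}$. Hence
$$\omega\le C\Lambda/\sqrt n+Cr'\big(\Lambda/(p\sigma)\big)^{1/2}.$$
By (A4),
$$\omega^2+\omega N\le C\Big\{\frac{\Lambda\operatorname{tr}\Sigma}n+r'^2\frac\Lambda{p\sigma}+r'\Big(\frac{\Lambda\operatorname{tr}\Sigma}n\Big)^{1/2}\Big\}\le Cn^{-\eta/2}r'^2 .$$
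Moreover, $D^2/n\le2\Lambda\operatorname{tr}\Sigma/n$. With $\delta=\eta/8$ we conclude that
$$\rho\le Cn^{-\eta/4}r_n(q')^2.\tag{7.5}$$
The choice $q'=q$ proves the admissibility claimed in (a).

*Step 2: the large entries.* Assume $E|x|^q<\infty$. Put $s=q/2$, fix $0<\theta\le\min(\eta/2,1/4)$, and let $b^2=n^{-\theta}(np)^{1/s}$. Then $b\to\infty$ and
$$\sigma b^2=n^{1-\theta}r,\qquad pb^{-q}=n^{\theta s-1}\le n^{-1/2},\qquad\operatorname{tr}\Sigma\le C\sigma b^2.\tag{7.6}$$
The last bound follows from $(\operatorname{tr}\Sigma/n)^2\le\Lambda\operatorname{tr}\Sigma/n$ and (A4).

Call an entry large if $|x_{ij}|>b$. The probability that some column has five large entries is at most $n(Cn^{-1/2})^5$, which is summable. So almost surely, for large $n$, every column has at most four.

Let $\tilde y_j$ be $y_j$ with its large entries $x_{ij}$ replaced by zero, and put $U_j=\|\tilde y_j\|^2-\operatorname{tr}\Sigma$. In a column without large entries, $\|y_j\|^2-\operatorname{tr}\Sigma=U_j$. In any other column,
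$$\big|\|y_j\|^2-\operatorname{tr}\Sigma\big|\le2|U_j|+3\operatorname{tr}\Sigma+8\sum_i\sigma_{ii}x_{ij}^2\mathbb 1_{\{|x_{ij}|>b\}}.$$
The sample mean minimizes the sum of squared deviations, so
$$\frac V{r^2}\le\frac C{n^2r^2}\sum_jU_j^2+\frac C{n^2r^2}\sum_{i,j}\big(\sigma_{ii}^2x_{ij}^4+(\operatorname{tr}\Sigma)^2\big)\mathbb 1_{\{|x_{ij}|>b\}}.\tag{7.7}$$
By (7.6) and $q\le4$, the second term is at most
$$\frac C{(np)^{4/q}}\sum_{i,j}x_{ij}^4\mathbb 1_{\{|x_{ij}|>b\}}\le C\Big(\frac1{np}\sum_{i,j}|x_{ij}|^q\mathbb 1_{\{|x_{ij}|>b\}}\Big)^{4/q}.$$
Replace $b$ by a constant $K$ and apply the strong law of large numbers on the nested rectangles $\{i\le Cn^a,\ j\le n\}$. The upper limit of the bracket is at most $CE|x|^q\mathbb 1_{\{|x|>K\}}$. Letting $K\to\infty$ shows that the second term of (7.7) tends to zero a.s.

*Step 3: the truncated entries.* Write $\tilde y_1=\Sigma^{1/2}(z+\mu\mathbf 1)$, where $z$ has i.i.d. centered entries of variance $v\le1$, bounded by $2b$. For large $n$,
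$$p\mu^2\le pP(|x|>b)\le1,\qquad1-v\le2Ex^2\mathbb 1_{\{|x|>b\}}\le Cb^{2-q}.$$
From
$$U_1=(z'\Sigma z-v\operatorname{tr}\Sigma)+2\mu\mathbf 1'\Sigma z+\mu^2\mathbf 1'\Sigma\mathbf 1-(1-v)\operatorname{tr}\Sigma$$
we obtain
$$EU_1^2\le C\Big\{\|\Sigma\|_F^2+Ez_1^4\sum_i\sigma_{ii}^2+(b^{2-q}\operatorname{tr}\Sigma)^2\Big\}=o(nr^2).\tag{7.8}$$
The last equality is checked term by term.

- By (A4), $\|\Sigma\|_F^2\le\Lambda\operatorname{tr}\Sigma=o(nr^2)$.
- The middle term is $O(\|\Sigma\|_F^2)$ if $q=4$. If $q<4$, it is at most $Cp\sigma^2b^{4-q}=Cn^{1-\theta(2-s)}r^2$.
- By (7.6), $b^{2-q}\operatorname{tr}\Sigma\le n^{\theta(s-1)}r\le n^{1/4}r$.

Apply Theorem 2.1(b) to $\Sigma^{1/2}z=\sum_iz_ig_i$ with $t=n^{\theta/4}\sqrt\sigma\,b$. In view of (7.6), it shows that $\max_j|U_j|\le Cn^{1-\theta/2}r$, except with probability $2n\exp(-n^{\theta/4}/C)$.

Thus, almost surely for large $n$, all the variables $U_j^2/(n^2r^2)$ coincide with their truncations at $Cn^{-\theta}$. These truncations are independent, and their sum has mean $o(1)$ by (7.8). By Bernstein's inequality, the sum exceeds a fixed $\kappa>0$ with probability at most $\exp(-\kappa n^\theta/C)$ for large $n$. So the first term of (7.7) also tends to zero a.s. Together with Theorem 3.1, this proves (a).

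*Step 4: necessity.* Let $E|x|^q=\infty$. Since $Ex^2=1$, a fine partition of $[2,q]$ provides $2\le q'<\tilde q\le q$ with
$$E|x|^{q'}<\infty=E|x|^{\tilde q},\qquad(1+a)(\tilde q-q')<\eta/4.$$
Put $\tilde r=r_n(\tilde q)\ge r$. As $r_n(q')^2\le Cn^{(1+a)(\tilde q-q')}\tilde r^2$, the bound (7.5) shows that $\tilde r$ is admissible.

Because $\operatorname{tr}\Sigma\asymp p\sigma$, at least $c_0p$ of the $\sigma_{ii}$ exceed $c_0\sigma$, for some $c_0>0$. Fix $K$ and let $u^2=Kn\tilde r=K\sigma(np)^{2/\tilde q}$. With stars denoting independent copies, Theorem 2.1(c) gives
$$P(\|y_1\|>u)\ge\tfrac12P(\|y_1-y_1^*\|>2u)\ge\tfrac14P\big(\max_i\sqrt{\sigma_{ii}}\,|x_{i1}-x_{i1}^*|>2u\big).$$
Consequently, for some $c_1>0$ and $K'<\infty$,
$$P\Big(\max_{n/2<j\le n}\|y_j\|>u\Big)\ge c_1\min\big\{1,\ np\,P(|x-x^*|^{\tilde q}>K'np)\big\}.\tag{7.9}$$

Along $n=2^k$ these events involve disjoint columns of the array, so they are independent. Their probabilities have an infinite sum, because $np\asymp2^{k(1+a)}$ and $E|x-x^*|^{\tilde q}=\infty$. As $K$ is arbitrary, $\limsup M/\tilde r=\infty$ a.s. Now (3.2) gives $\limsup V/\tilde r^2=\infty$, and (3.1) proves (b).

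*Step 5: part (c).* Here $h\|\Sigma\|_F\le C(\rho+r\sqrt\rho)$. In case (a) we have $M=o(r)$, so (3.3) gives $\langle\Delta,\Sigma\rangle=o(r^2)$. In case (b) it gives $\langle\Delta,\Sigma\rangle\ge-o(\tilde r^2)$. It remains to use (3.4). ∎

**Remark.** In part (a), the single array was used only for the second term of (7.7). Under the assumptions of BGP, take $q=4$, $\sigma\asymp\sqrt p$ and $\theta\le\varepsilon/8$. That term then has the summable expectation $O(n^{2\theta-1}b^{-\varepsilon})$. Their Theorem 3.2 is therefore recovered for triangular arrays as well.

**Proof of Theorem 4.1.** We have $\hat\Sigma=\langle S,\Theta\rangle\Theta+\hat\alpha\Pi S$. The oracle is the orthogonal projection $\langle\Sigma,\Theta\rangle\Theta+\alpha^*\Pi S$, where $\alpha^*=\langle\Pi S,\Sigma\rangle/\|\Pi S\|_F^2$. By Pythagoras' theorem,
$$R=\langle\Delta,\Theta\rangle^2+\frac{\xi^2}{\|\Pi S\|_F^2},\qquad\hat\alpha-\alpha^*=\frac\xi{\|\Pi S\|_F^2},\tag{7.10}$$
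where $\xi=\langle\Pi S,\Delta\rangle-\hat N^2$. If $\Pi S=0$, the second term of $R$ is absent and $\xi\le0$. Expanding,
$$\begin{aligned}\xi&=\langle\Pi\Sigma,\Delta\rangle+\|\Delta\|_F^2-\hat N^2-\langle\Delta,\Theta\rangle^2,\\ \|\Pi S\|_F^2&=\|\Pi\Sigma\|_F^2+2\langle\Pi\Sigma,\Delta\rangle+\|\Delta\|_F^2-\langle\Delta,\Theta\rangle^2.\end{aligned}\tag{7.11}$$

(a) By Theorem 3.1 and (7.3), both $\|\Delta\|_F^2$ and $\hat N^2$ equal $N^2+o(r^2)$. Also $\langle\Delta,\Theta\rangle=o(r)$ and $\langle\Pi\Sigma,\Delta\rangle=o(rQ)$. Hence $\xi=o(rQ)$ and $\|\Pi S\|_F^2=Q^2+o(rQ)$. The claims follow from (4.1) and (7.10).

(b) By (7.10), $|\langle\Delta,\Theta\rangle|\le\sqrt R$. Using also (3.1),
$$\xi\le\sqrt R\,\|\Pi S\|_F\le C\sqrt R\,(D+\sqrt V+\sqrt\rho).$$
For a lower bound, write $\langle\Pi\Sigma,\Delta\rangle=\langle\Sigma,\Delta\rangle-\langle\Sigma,\Theta\rangle\langle\Theta,\Delta\rangle$. Then (7.11), (3.3) and the version of (3.1) with $\hat N$ give
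$$\xi\ge V/2-C\rho-CD\sqrt\rho-D\sqrt R-R .$$
Comparing the two bounds and using $C\sqrt{RV}\le V/4+C^2R$ proves (b). ∎

**Proof of Theorem 4.2.** Formulas (7.10) and (7.11) hold with $W$ in place of $\hat N^2$. Put $\tilde Q^2=Q^2+V$. Since $M=o(r)$, the first bound in (7.2) gives $\langle\Delta,\Theta\rangle=o(r)$ and $\langle\Pi\Sigma,\Delta\rangle=o(r\tilde Q)$.

As $V/n\le M^2$, we also have $\psi+M^2=o(r\tilde Q)$. By (7.3) and (7.4), both $\|\Delta\|_F^2$ and $W$ equal $N^2+V+o(r\tilde Q)$. Thus $\xi=o(r\tilde Q)$ and $\|\Pi S\|_F^2=\tilde Q^2(1+o(1))$. The result follows from (7.10). ∎
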